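# Latent Agents in Nonlinear Networks: Globally Optimal Targeting from a Size-Independent Number of Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform offers personalized prices to $N$ observable agents in a social network. The network also contains latent agents, whom the platform can neither see nor target. Existing guarantees for this problem assume that the network is approximately sparse and that every agent always buys, which makes demand linear. Once latent agents may abstain, revenue can have exponentially many local maxima.

We show that the global maximum can nevertheless be learned. On every diagonally dominant undirected network, $\tilde O(\epsilon^{-8})$ noisy price experiments yield revenue within $\epsilon N$ of the optimum. The network and the agents' response functions are unknown, and the bound does not depend on $N$, on the number of latent agents, or on the degrees. On directed networks of bounded in-degree, $\mathrm{poly}(1/\epsilon)\log N$ experiments suffice. For targeted advertising on undirected networks, we obtain a regret per agent that is independent of network size. The pricing results require the responses of the latent agents to be convex, as they are under the standard quadratic payoffs. Without this condition, no bound of the form $C(\epsilon)N^m$ holds for any $m$.

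## 1. Introduction

A seller who targets customers in a social network rarely sees all of it. Her customers influence people outside her platform, and those people influence her customers in return. Ata, Belloni, and Candogan (2018), hereafter ABC, introduced a model of such *latent agents*. They showed that near-optimal prices and advertising levels can be computed from a number of historical observations that is logarithmic in the number of observable agents.

Their guarantee rests on two conditions. The first is approximate sparsity, which excludes networks in which influence travels through many weak ties. The second is that every agent, observable or latent, always consumes a positive amount. This makes demand linear and revenue concave. It also removes a basic motive for discounting, which is to bring in people who do not yet buy. ABC close by asking how a seller with no historical data should experiment.

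This paper answers that question with both conditions removed. We ask:

1. Can a seller find *globally* optimal targeting decisions when unseen agents make her objective nonconcave?
2. How does the number of experiments depend on the size of the network?

### 1.1. Global Optimality in the Presence of Latent Agents

Our main result (Theorem 3) is that, on undirected networks, the number of price experiments needed does not depend on the size of the network at all. The seller never estimates the network or detects a latent agent. The proof has three parts.

First, revenue has a hidden structure. As a function of the *quantities* sold to observable agents, it is supermodular whenever the latent agents have convex responses (Lemma 3). The latent part of the network may be arbitrary.

Second, a supermodular function of $N$ variables can be maximized to within $\epsilon N$ with a number of noisy gradient evaluations that is free of $N$ (Theorem 1). The algorithm runs one exponential-weights learner per agent and couples all learners through a single random number.

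Third, on undirected networks, the gradient of a smoothed version of revenue is a difference of two market-clearing price vectors. Each of these can be found by adjusting all prices in parallel.

The same algorithm gives a size-independent regret bound for advertising (Theorem 2).

### 1.2. Directed Networks and the Role of Convexity

Theorem 4 extends the pricing result to directed networks. The number of experiments is logarithmic in $N$ under approximate row sparsity, which holds for every network of bounded in-degree. It is polynomial in $N$ for all networks.

These pricing results place no curvature restriction on observable agents. For latent agents, curvature is decisive. Theorem 5 shows that if their responses may be nonconvex, then no fixed polynomial in $N$ bounds the number of experiments, even on undirected networks.

### 1.3. Related Literature

*Pricing in networks.* Candogan, Bimpikis, and Ozdaglar (2012) characterize optimal prices on a known network with quadratic payoffs. Du, Cooper, and Wang (2016) analyze logit pricing with network effects by passing to quantities. Bracale and Michailidis (2026) learn nonlinear utilities online. Their network is known and has no latent agents, their horizon is large relative to $N$, and their policy takes a global maximizer of the estimated revenue as given.

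*Learning under interference.* Wang et al. (2026) bound the regret of targeting on unknown sparse linear networks. Agarwal et al. (2024) allow nonlinear effects, at a cost that is exponential in the sparsity. Wager and Xu (2021) optimize a low-dimensional policy in a large market under concavity. We borrow from Roth, Ullman, and Wu (2016) the idea of optimizing over quantities while an inner loop finds the prices that implement them. They require a concave objective, and their number of queries is polynomial in the dimension.

*Supermodular optimization.* Bach (2019) extended the convex relaxation of Lovász (1983) to continuous domains, and our Lemma 2 is a differentiable form of his greedy certificate. Hazan and Kale (2012) apply online learning to the Lovász relaxation. Axelrod, Liu, and Sidford (2020) need a nearly linear number of function values. Theorem 1 uses noisy gradients instead, with importance weighting as in Auer et al. (2002). The closure properties of directionally convex functions (Marinacci and Montrucchio 2005) and the symmetry of demand derivatives (Hotelling 1932) are classical. Hiding a partition of the agents, as we do in Theorem 5, follows Feige, Mirrokni, and Vondrák (2011).

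## 2. Model and Preliminaries

The finite set of agents $V$ consists of observable agents $V_O$, with $|V_O|=N$, and latent agents $V_L$. The weight $G_{ij}\ge0$ is the influence of $j$ on $i$. The network is *undirected* if $G=G^T$. Subscripts $O$ and $L$ denote blocks, and $e$ is a vector of ones.

Agent $i$ has a *response function* $\phi_i:\mathbb R\to[0,\infty)$. For $A\subseteq V$ and a vector of stimuli $b\in\mathbb R^A$, let $x^A(b)$ solve

$$x_i=\phi_i\Big(\sum_{j\in A}G_{ij}x_j+b_i\Big),\qquad i\in A. \tag{1}$$

Equilibrium consumption is $x^V(b)$, where $b$ encodes prices or advertising. The platform does not know $G$, $V_L$, or any $\phi_i$.

**Assumption 1.** Each $\phi_i$ is nondecreasing and $1/\lambda_i$-Lipschitz, with $\phi_i(0)\le B$. For some $\zeta>0$,
$$\zeta+\max\Big\{\sum_jG_{ij},\ \sum_jG_{ji}\Big\}\le\lambda_i\le\bar\lambda\qquad\text{for all } i\in V.$$

This is the diagonal dominance condition of ABC. We write $\Lambda=\mathrm{diag}(\lambda_i)$ and $\rho=1-\zeta/\bar\lambda$.

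**Assumption 2.** For every latent agent $i$, the function $\phi_i$ is convex.

Under the quadratic payoffs of ABC, the best response is $\phi_i(u)=(a_i+u)_+/\lambda_i$, which is convex. ABC assume that the kink is never reached. Assumption 2 also accommodates logit and probit adoption, as long as the latent agents' adoption probabilities stay below one half.

Throughout, $C$ and $c$ denote positive constants that depend only on $\zeta,\bar\lambda,B$ and on the parameters $\mu,\sigma$ of Section 4. The platform knows these five bounds. In particular, the constants never depend on $N$ or $|V_L|$.

**Example 1 (Latent agents destroy concavity).** Join an observable agent with response $(1+u)_+$ to a latent agent with response $(u-0.6)_+$ by an undirected tie of weight $0.99$. The observable agent's stimulus is minus her price $p$.

For $p\in[0.4,1]$, the latent agent abstains and demand is exactly $1-p$. Data from this range fit a linear model perfectly and recommend $p=1/2$, with revenue $0.25$. Once the latent agent buys, however, demand is $(0.406-p)/0.0199$. The price $p=0.203$ earns more than $2$. With $N$ copies of this pair, revenue has $2^N$ strict local maxima. □

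A function $f$ is *supermodular* if $f(z\vee z')+f(z\wedge z')\ge f(z)+f(z')$. It is *directionally convex* if
$$f(b+d+d')-f(b+d)-f(b+d')+f(b)\ge0\qquad\text{for all } d,d'\ge0.$$
Taking $d$ and $d'$ with disjoint supports shows that the second property implies the first.

**Lemma 1.** *Under Assumption 1, the following hold for every $A\subseteq V$.*

(i) *The solution $x^A(b)$ exists, is unique, and is nondecreasing in $b$, and $\|x^A(0)\|_\infty\le C$. Entrywise,*
$$|x^A(b)-x^A(b')|\le W^A|b-b'|,$$
*where $W^A=(\Lambda_{AA}-G_{AA})^{-1}\ge0$ has row and column sums at most $1/\zeta$.*

(ii) *If $\phi_i$ is convex for all $i\in A$, then every coordinate of $x^A$ is directionally convex.*

(iii) *If $G=G^T$, then $x^A=\nabla S^A$ for a continuously differentiable function $S^A$.*

All proofs are in the Appendix.

## 3. An Algorithm for Large Networks

Let $F:[0,1]^N\to\mathbb R$ be supermodular and continuously differentiable, with $|\partial_iF|\le L$ for all $i$. A *$(\beta,\Gamma)$-oracle* answers a query $z$ with a random vector $\hat g$ such that, conditionally on $z$ and the past,
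$$\|E\hat g-\nabla F(z)\|_1\le\beta N,\qquad E\|\hat g\|_2^2\le\Gamma N.$$
The oracle is *coordinatewise* if also $E\hat g_i^2\le\Gamma$ for each $i$.

### 3.1. The Algorithm

> **Algorithm 1.**
>
> **Input.** An accuracy $\epsilon$, a step size $\gamma$, and a number of rounds $T$.
>
> **Initialize.** Set $w_i(v)=1$ for all $i$ and all $v\in[0,1]$. Then repeat the following for $t=1,\dots,T$.
>
> **Step 1.** Let $\nu_i=w_i/\int_0^1w_i$ and $\pi_i=(1-\epsilon)\nu_i+\epsilon$. Let $Q_i$ be the quantile function of the density $\pi_i$.
>
> **Step 2.** Draw *one* uniform variable $U\in[0,1]$, and set $z_i^t=Q_i(U)$ for all $i$.
>
> **Step 3.** Query the oracle at $z^t$, and set $X_i=\hat g_i/\pi_i(z_i^t)$.
>
> **Step 4.** For all $v\ge z_i^t$, multiply $w_i(v)$ by $\exp([\gamma X_i])$, where $[\cdot]$ truncates to $[-1,1]$.

The weights remain piecewise constant, so round $t$ takes $O(Nt)$ operations.

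### 3.2. Convergence Rates

Because $U$ is shared, the query lies on the increasing curve $Q(u)=(Q_1(u),\dots,Q_N(u))$. The next lemma shows that $F$ has a separable upper bound that is tight along this curve. This is why $N$ one-dimensional learners can reach a global optimum.

**Lemma 2.** *Let $h_i(v)=\int_0^v\partial_iF\big(Q(Q_i^{-1}(v'))\big)\,dv'$. Then, for all $z\in[0,1]^N$,*
$$F(z)\le F(0)+\sum_ih_i(z_i),$$
*with equality whenever $z=Q(u)$ for some $u$.*

**Theorem 1.** *Let $\epsilon\in(0,1/2)$, and suppose that a $(\beta,\Gamma)$-oracle is available. Put $\Gamma_\epsilon=\Gamma/\epsilon^2$, or $\Gamma_\epsilon=\Gamma/\epsilon$ if the oracle is coordinatewise. If $\gamma=\epsilon/\Gamma_\epsilon$ and $T\ge\Gamma_\epsilon\,\epsilon^{-2}\log(1/\epsilon)$, then*
$$\max F-\frac1T\sum_{t=1}^TE\,F(z^t)\le\Big((2L+4)\epsilon+\frac{2\beta}{\epsilon}\Big)N.$$

With exact gradients, $O(\epsilon^{-3}\log(1/\epsilon))$ queries therefore suffice in every dimension. The theorem applies to any cube after an affine change of variables.

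## 4. Applications

### 4.1. Targeted Advertising

In each period the platform chooses advertising intensities $p\in[0,1]^N$. Consumption is $y=x^V((p;0)+\xi)$, and the platform sees $y_O$. The shock vectors $\xi$ are i.i.d. over time and satisfy $E\xi_i^2\le\sigma^2$. They may be arbitrarily correlated across agents. The payoff is
$$\Pi(p)=E[e^Ty_O]-\sum_i\chi_i(p_i),$$
where the costs $\chi_i$ are known and continuously differentiable, with $|\chi_i'|\le B$.

For $\phi_i(u)=(a_i+u)_+$, this is the advertising model of ABC with a common responsiveness to ads, except that agents may now consume zero.

**Theorem 2.** *Suppose that Assumption 1 holds, that $G=G^T$, and that every $\phi_i$ is convex. For every horizon $n\ge2$, there is a policy with*
$$\sum_{t=1}^n\big(\max\Pi-E\,\Pi(p^t)\big)\le C\,N\,n^{4/5}(\log n)^{1/5}.$$

The policy uses two periods for each round of Algorithm 1. It runs a campaign, and then runs it again with every intensity raised by $\epsilon$. By symmetry, the change in agent $i$'s consumption measures the effect on *total* sales of advertising to $i$.

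### 4.2. Personalized Pricing

In an *experiment*, the platform posts prices $p\in\mathbb R^N$. Mean demand is $D(p)=x_O^V((-p;0))$, where the fixed price that latent agents face is absorbed into their responses. The platform sees a vector $y$ whose conditional mean is $D(p)$ and whose coordinates have conditional variance at most $\sigma^2$. Revenue is $\Pi(p)=p^TD(p)$.

This model arises from the quadratic payoffs of ABC when shocks are independent and privately known, as in Blume et al. (2015). Mean consumption in the Bayes–Nash equilibrium then solves (1) with $\phi_i(u)=E(a_i+\xi_i+u)_+/\lambda_i$, which is convex. If all agents always buy, $D$ is the expected demand in ABC.

**Assumption 3.** For every observable agent $i$, we have $\phi_i(-B)=0$ and $\phi_i(B)\ge1$. Moreover, $\phi_i'\ge\mu\phi_i$ almost everywhere on $\{\phi_i<1\}$, for some $\mu>0$.

Thus valuations and markups are bounded. The assumption holds for quadratic payoffs with bounded shocks. It also holds for binary purchases whose valuation density is bounded above and below on an interval. No concavity or regularity of the demand curve is required.

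We measure consumption in units of a capacity, and use the benchmark
$$\Pi^\star=\sup\{\Pi(p):p\in\mathbb R^N,\ D(p)\le e\}.$$
For binary purchases the constraint is vacuous.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $G=G^T$. For every $\epsilon\in(0,1/8)$, there is a policy that uses at most $C\epsilon^{-8}\log^3(1/\epsilon)$ experiments in expectation and returns prices $\hat p$ with*
$$E\,\Pi(\hat p)\ge\Pi^\star-C\epsilon N.$$

When $\Pi^\star\ge cN$, as in ABC, the relative revenue loss is $O(\epsilon)$. Committing to $\hat p$ gives regret $\tilde O(Nn^{8/9})$ over $n$ periods.

The policy works with quantities. For $v\in(0,1]$, let $\psi_i(v)=\min\{u:\phi_i(u)\ge v\}$. For a vector $q$ of observable quantities, define
$$I(q)=G_{OO}q+G_{OL}\,x^{V_L}(G_{LO}q),\qquad P(q)=I(q)-\psi(q),\qquad R(q)=q^TP(q).$$
Here $I(q)$ is the influence that observable agents receive once the latent agents have responded to $q$. The map $P$ is inverse demand. We extend $R$ to $[0,1]^N$ by continuity.

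Let $H=\Lambda_{OO}-G_{OO}-G_{OL}W^{V_L}G_{LO}$. This is the aggregate externality matrix of ABC.

**Lemma 3.** *Under Assumptions 1 and 3, the following hold, with constants $\bar P,L\le C$.*

(i) *For $q\in(0,1]^N$, we have $D(P(q))=q$ and $\|P(q)\|_\infty\le\bar P$. If $D(p)\le e$, then $\Pi(p)\le R(D(p))$. Hence $\Pi^\star=\max_{[0,1]^N}R$.*

(ii) *Entrywise, $|I(q)-I(q')|\le(\Lambda_{OO}-H)|q-q'|$. The function $R$ is $L$-Lipschitz in $\|\cdot\|_1$.*

(iii) *Under Assumption 2, $R$ is supermodular.*

(iv) *If $G=G^T$, then $P=\nabla\Psi$ on $(0,1)^N$ for some function $\Psi$.*

The platform cannot set quantities directly. To approach a target $q$, it raises the price of each agent who buys too much and lowers the others. Starting from $p^1=0$, it posts $p^k$, observes $y^k$, and sets
$$p^{k+1}=\mathrm{proj}_{[-\bar P,\bar P]^N}\Big(p^k+\frac{y^k-q}{c_0\epsilon k}\Big). \tag{2}$$

**Lemma 4.** *Suppose that Assumptions 1 and 3 hold, and let $q\in[\epsilon,1-\epsilon]^N$. For a suitable constant $c_0$:*

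(i) $E\|p^k-P(q)\|_2^2\le CN/(\epsilon^2k)$.

(ii) *With $O(\log(1/\epsilon))$ experiments in expectation, one can compute $\tilde p$ such that*
$$\|E\tilde p-P(q)\|_2\le C\epsilon^3\sqrt N,\qquad E\|\tilde p\|_2^2\le CN\epsilon^{-2}\log(1/\epsilon).$$

The policy of Theorem 3 applies Algorithm 1 to a smoothed version of $R$, whose gradient is $[P(q)-(1-\epsilon)P((1-\epsilon)q)]/\epsilon$. Lemma 4 supplies both terms.

**Remark 1 (Scope).** Our policies choose their own experiments, whereas ABC use historical data. The pricing experiments may use any price in $[-\bar P,\bar P]$, including subsidies, so we do not treat binding price caps or floors. Shocks that agents commonly observe are covered for advertising, but not for pricing. We do not claim that the exponents of $\epsilon$ are optimal. □

## 5. Directed Networks

Without symmetry, the influence that an agent exerts cannot be read from the influence that she receives. It has to be estimated, and sparsity helps.

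**Definition 1.** The network is *$(s,r)$-sparse* if each row of $H$ has a set of at most $s$ entries, including the diagonal, outside of which the absolute values sum to at most $r$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, that $\epsilon\in(0,1/8)$, and that the network is $(s,\epsilon^2)$-sparse. There is a policy that, given $s$, uses at most $Cs^4\epsilon^{-17}\log(1/\epsilon)\log(2N)$ experiments and returns $\hat p$ with $E\,\Pi(\hat p)\ge\Pi^\star-C\epsilon N$.*

Every network is $(N,0)$-sparse. Hence $N^4\log(2N)\,\mathrm{poly}(1/\epsilon)$ experiments always suffice under Assumptions 1–3.

Now suppose that each agent is influenced by at most $\bar d\ge2$ others. Expanding $W^{V_L}$ in a power series writes $\Lambda_{OO}-H$ as a sum over paths whose interior agents are latent. Paths with $k$ edges contribute at most $\bar d^k$ entries to a row, with total weight at most $\bar\lambda\rho^k$. The network is therefore $(\bar d^{k+1},\bar\lambda\rho^{k+1}/(1-\rho))$-sparse for every $k$. Taking $k=O(\log(1/\epsilon))$ gives the following.

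**Corollary 1.** *Under Assumptions 1–3, on directed networks of in-degree at most $\bar d$, a loss of $C\epsilon N$ is achieved with $\mathrm{poly}(1/\epsilon)\log(2N)$ experiments, whichever agents are latent. The polynomial depends on $\bar d$ and on the five bounds of Section 2.*

## 6. Latent Agents with Nonconvex Responses

Assumption 2 concerns only agents that the platform never sees. It cannot be dropped.

**Theorem 5.** *For every integer $m\ge1$, there is $\epsilon_m>0$ such that the following holds for all large $N$. Consider the undirected instances that satisfy Assumptions 1 and 3 with $\bar\lambda=1$, $\zeta=1/2$, $B=4$, and $\mu=1/4$, and that have independent standard normal noise. Any policy that uses at most $N^m$ experiments in expectation on each such instance has*
$$E\,\Pi(\hat p)\le\Pi^\star-\epsilon_mN$$
*on at least one of them.*

The proof builds latent groups whose effects cancel to high order unless the platform's experiment is already correlated with a hidden partition of its customers. With convex latent responses, Theorem 3 solves the same problem with a number of experiments that does not grow with $N$.

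## 7. Conclusions

Latent agents who may abstain make the seller's problem nonconcave, but they do not make it hard. As long as their responses are convex, revenue is supermodular in quantities. Globally near-optimal prices can then be learned without learning the network, and on undirected networks the number of experiments does not depend on its size. Without convexity, no fixed polynomial number of experiments suffices. The optimal dependence on $\epsilon$ remains open, as do pricing under binding price constraints and pricing under commonly observed shocks.

## References

Agarwal A, Agarwal A, Masoero L, Whitehouse J (2024) Multi-armed bandits with network interference. *NeurIPS*.

Asi H, Carmon Y, Jambulapati A, Jin Y, Sidford A (2021) Stochastic bias-reduced gradient methods. *NeurIPS*.

Ata B, Belloni A, Candogan O (2018) Latent agents in networks: Estimation and targeting. arXiv:1808.04878.

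Auer P, Cesa-Bianchi N, Freund Y, Schapire R (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.

Axelrod B, Liu YP, Sidford A (2020) Near-optimal approximate discrete and continuous submodular function minimization. *SODA*.

Bach F (2019) Submodular functions: From discrete to continuous domains. *Math. Programming* 175.

Blanchet J, Glynn P (2015) Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.

Blume L, Brock W, Durlauf S, Jayaraman R (2015) Linear social interactions models. *J. Political Econom.* 123.

Bracale D, Michailidis G (2026) Equilibrium and pricing in consumer networks with nonlinear utilities: An online shape-constrained learning approach. arXiv:2605.14193.

Candogan O, Bimpikis K, Ozdaglar A (2012) Optimal pricing in networks with externalities. *Oper. Res.* 60.

Du C, Cooper W, Wang Z (2016) Optimal pricing for a multinomial logit choice model with network effects. *Oper. Res.* 64.

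Feige U, Mirrokni V, Vondrák J (2011) Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40.

Hazan E, Kale S (2012) Online submodular minimization. *J. Machine Learn. Res.* 13.

Hotelling H (1932) Edgeworth's taxation paradox and the nature of demand and supply functions. *J. Political Econom.* 40.

Lovász L (1983) Submodular functions and convexity. *Mathematical Programming: The State of the Art*.

Marinacci M, Montrucchio L (2005) Ultramodular functions. *Math. Oper. Res.* 30.

Rakhlin A, Shamir O, Sridharan K (2012) Making gradient descent optimal for strongly convex stochastic optimization. *ICML*.

Roth A, Ullman J, Wu ZS (2016) Watch and learn: Optimizing from revealed preferences feedback. *STOC*.

Wager S, Xu K (2021) Experimenting in equilibrium. *Management Sci.* 67.

Wang X, Bastani H, Bastani O, Ren Z (2026) Learning to target with network interference. arXiv:2605.27794.

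## Appendix A. Proofs of Section 2

**Proof of Lemma 1.** We omit the index $A$.

(i) The right side of (1) is monotone in $(x,b)$, and it is a sup-norm contraction in $x$ with modulus $\rho$. The solution is therefore unique. It is the limit of the iterates started at $0$, so it is nondecreasing in $b$. Also, $\|x(0)\|_\infty\le B+\rho\|x(0)\|_\infty$.

Differences of solutions satisfy $|\Delta x|\le\Lambda^{-1}(G|\Delta x|+|\Delta b|)$. Iterating gives the stated bound with $W=\sum_{k\ge0}(\Lambda^{-1}G)^k\Lambda^{-1}\ge0$. The bounds on its row and column sums follow from $(\Lambda-G)e\ge\zeta e$ and $e^T(\Lambda-G)\ge\zeta e^T$.

(ii) Let $f$ be nondecreasing and directionally convex. Write $f_0,f_1,f_2,f_{12}$ for its values at $b$, $b+d$, $b+d'$, and $b+d+d'$. If $\phi$ is nondecreasing and convex, then
$$\phi(f_{12})\ge\phi(f_1+f_2-f_0)\ge\phi(f_1)+\phi(f_2)-\phi(f_0).$$
The second inequality uses $f_0\le f_1,f_2$. So $\phi\circ f$ is nondecreasing and directionally convex. These two properties are also preserved by nonnegative combinations and by limits. They therefore hold for every iterate in (i), and for the solution.

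(iii) Let $\Phi_i(u)=\int_0^u\phi_i$. This function is convex with a $1/\lambda_i$-Lipschitz derivative, so its conjugate $\Phi_i^*$ is $\lambda_i$-strongly convex. Since $\Lambda-G-\zeta\,\mathrm{Id}$ is positive semidefinite, the closed function $\sum_i\Phi_i^*(x_i)-\frac12x^TGx$ is strongly convex.

Its conjugate $S$ is thus continuously differentiable. The gradient $\nabla S(b)$ is the unique $x$ with $b_i+(Gx)_i\in\partial\Phi_i^*(x_i)$ for all $i$. This condition is (1). ∎

## Appendix B. Proofs of Section 3

**Proof of Lemma 2.** Each $Q_i$ is a piecewise linear increasing bijection of $[0,1]$. By supermodularity, $\partial_iF(z')\le\partial_iF(z'')$ whenever $z'\le z''$ and $z_i'=z_i''$. Hence, for all but finitely many $u$,
$$\frac{d}{du}F(Q(u)\wedge z)=\sum_{i:\,Q_i(u)<z_i}\partial_iF(Q(u)\wedge z)\,Q_i'(u)\le\sum_{i:\,Q_i(u)<z_i}\partial_iF(Q(u))\,Q_i'(u).$$
Integrate over $u\in[0,1]$, and substitute $v'=Q_i(u)$ in the $i$th term. This gives the inequality. If $z=Q(u_0)$, the two sums agree for $u<u_0$ and are empty afterward, so equality holds. ∎

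**Proof of Theorem 1.** A superscript $t$ indicates the round, and $E_t$ is expectation given the earlier rounds. Let $z^\star$ maximize $F$. Let $A_i\subseteq[0,1]$ be an interval of length $\epsilon$ that contains $z_i^\star$. Define
$$\hat h_i^t(v)=X_i^t\,\mathbf 1\{v\ge z_i^t\},\qquad a_i^t(v)=[\gamma X_i^t]\,\mathbf 1\{v\ge z_i^t\}.$$

*Each learner.* By Jensen's inequality, and since $\exp(a)\le1+a+a^2$ for $|a|\le1$,
$$\log\epsilon+\frac1\epsilon\int_{A_i}\sum_ta_i^t\ \le\ \log\int_0^1w_i^{T+1}\ \le\ \sum_t\Big(\int a_i^t\nu_i^t+\gamma^2(X_i^t)^2\Big).$$
Truncation changes a number $x$ by at most $x^2$, so $|a_i^t-\gamma\hat h_i^t|\le\gamma^2(X_i^t)^2$. Therefore
$$\sum_t\Big(\frac1\epsilon\int_{A_i}\hat h_i^t-\int\hat h_i^t\nu_i^t\Big)\le\frac{\log(1/\epsilon)}{\gamma}+3\gamma\sum_t(X_i^t)^2. \tag{3}$$

*Bias and variance.* Given the past, $z_i^t$ has density $\pi_i^t$, and $z^t=Q(Q_i^{-1}(z_i^t))$. With exact gradients we would thus have $E_t\hat h_i^t(v)=h_i^t(v)$, the function of Lemma 2. Since $\pi_i^t\ge\epsilon$, the oracle gives
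$$\sum_i\sup_v|E_t\hat h_i^t(v)-h_i^t(v)|\le\frac{\beta N}{\epsilon},\qquad\sum_iE_t(X_i^t)^2\le\Gamma_\epsilon N. \tag{4}$$
For a coordinatewise oracle, the second bound uses $E_t[\pi_i^t(z_i^t)^{-2}]=\int1/\pi_i^t\le1/\epsilon$.

*Combining the learners.* Each $h_i^t$ is $L$-Lipschitz. Both parts of Lemma 2 then give
$$F(z^\star)-E_tF(z^t)\le\sum_i\Big(h_i^t(z_i^\star)-\int h_i^t\pi_i^t\Big)\le\sum_i\Big(\frac1\epsilon\int_{A_i}h_i^t-\int h_i^t\nu_i^t\Big)+2L\epsilon N.$$
Average over $t$, take expectations, and apply (3) and (4). The loss is at most
$$N\Big(2L\epsilon+\frac{2\beta}{\epsilon}+\frac{\log(1/\epsilon)}{\gamma T}+3\gamma\Gamma_\epsilon\Big).$$
The last two terms sum to at most $4\epsilon$. ∎

## Appendix C. Proofs of Section 4

**Proof of Theorem 2.** In this proof, let $D(p)=Ey_O$. By Lemma 1(i) and Minkowski's inequality, $Ey_i^2\le C$. Also, $\Pi$ is $C$-Lipschitz in $\|\cdot\|_1$.

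By Lemma 1(ii), $e^TD$ is supermodular. By Lemma 1(iii) and dominated convergence, $D=\nabla\bar S$, where $\bar S(p)=E[S^V((p;0)+\xi)-S^V(\xi)]$. On $[0,1-\epsilon]^N$, define
$$F(p)=\frac{\bar S(p+\epsilon e)-\bar S(p)}{\epsilon}-\sum_i\chi_i(p_i)=\frac1\epsilon\int_0^\epsilon e^TD(p+\tau e)\,d\tau-\sum_i\chi_i(p_i).$$
The second expression shows that $F$ is supermodular. It also shows that $F(p)$ is within $C\epsilon N$ of both $\Pi(p)$ and $\Pi(p+\epsilon e)$. The first expression gives
$$\partial_iF(p)=\frac{D_i(p+\epsilon e)-D_i(p)}{\epsilon}-\chi_i'(p_i),$$
which is continuous and bounded by $1/\zeta+B$.

Running $p$ and $p+\epsilon e$ once each thus yields a coordinatewise $(0,C/\epsilon^2)$-oracle. By Theorem 1, the average loss per period is at most $C\epsilon N$, provided that $\lfloor n/2\rfloor\ge C\epsilon^{-5}\log(1/\epsilon)$. Choose $\epsilon$ to be a large constant times $(\log n/n)^{1/5}$. If this is at least $1/2$, the claim follows from the Lipschitz bound on $\Pi$. ∎

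**Proof of Lemma 3.** By Assumption 3, $|\psi_i|\le B$, and $\log\phi_i$ has slope at least $\mu$ where $0<\phi_i<1$. Hence
$$0\le\psi_i(v')-\psi_i(v)\le\mu^{-1}\log(v'/v)\qquad\text{for } 0<v\le v'\le1.$$
It follows that $\psi_i$ is continuous and that $v\psi_i(v)$ is $(B+1/\mu)$-Lipschitz.

(ii) The bound on $I$ follows from Lemma 1(i). The row and column sums of $\Lambda_{OO}-H$ are at most $\bar\lambda+\bar\lambda^2/\zeta$, and $\|I(q)\|_\infty\le C$ on $[0,1]^N$. So $q^TI(q)$ and $R$ are $C$-Lipschitz in $\|\cdot\|_1$.

(i) The bounds on $I$ and $\psi$ give $\|P\|_\infty\le C$. The vector $(q;x^{V_L}(G_{LO}q))$ solves (1) at prices $P(q)$. By uniqueness, $D(P(q))=q$.

Conversely, let $q=D(p)\le e$. Then $\phi_i(I_i(q)-p_i)=q_i$, so $p_i\le P_i(q)$ whenever $q_i>0$. Thus $\Pi(p)\le R(q)$. Continuity of $R$ gives the formula for $\Pi^\star$.

(iii) By Lemma 1, $f=I_i$ is nondecreasing and directionally convex. In the notation of Appendix A, the second difference of $q_if(q)$ equals
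$$q_i(f_{12}-f_1-f_2+f_0)+d_i(f_{12}-f_1)+d_i'(f_{12}-f_2)\ge0.$$
So $q^TI(q)$ is supermodular. The remaining part of $R$ is a sum of functions of one variable, which does not affect supermodularity.

(iv) Take $\Psi(q)=\frac12q^TG_{OO}q+S^{V_L}(G_{LO}q)-\sum_i\int_0^{q_i}\psi_i$. ∎

**Proof of Lemma 4.** Fix $p\in[-\bar P,\bar P]^N$. Let $\Delta$ denote the difference between the equilibria at $p$ and at $P(q)$, and let $u=Gx+b$. By Lemma 1, $\|\Delta u\|_\infty\le C$ and $\|D(p)\|_\infty\le C$.

*Demand is strongly monotone toward the target.* For every agent, $\Delta u_i\Delta x_i\ge\lambda_i\Delta x_i^2$. For observable agents, we claim that also
$$\Delta u_i\Delta x_i\ge c\epsilon\,\Delta u_i^2.$$
If $|\Delta x_i|\ge\epsilon/2$, this follows from $|\Delta u_i|\le C$. Otherwise, $\phi_i$ stays in $[\epsilon/2,1)$ between the two arguments, and its slope there is at least $\mu\epsilon/2$.

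By Assumption 1,
$$\Delta x^TG\Delta x\le\tfrac12\sum_{i,j}G_{ij}(\Delta x_i^2+\Delta x_j^2)\le\rho\sum_i\lambda_i\Delta x_i^2\le\rho\,\Delta u^T\Delta x.$$
Since $\Delta b=\Delta u-G\Delta x$, we obtain $\Delta b^T\Delta x\ge(1-\rho)\Delta u^T\Delta x$. Also,
$$\|\Delta p\|_2^2\le2\|\Delta u_O\|_2^2+2\bar\lambda^2\|\Delta x\|_2^2\le(C/\epsilon)\,\Delta u^T\Delta x.$$
Since $\Delta b=(-\Delta p;0)$, these two bounds define a constant $c_0>0$ with
$$(p-P(q))^T(q-D(p))\ge c_0\epsilon\,\|p-P(q)\|_2^2. \tag{5}$$

(i) We follow Rakhlin, Shamir, and Sridharan (2012). Let $M\le CN$ bound the conditional expectation of $\|y^k-q\|_2^2$. Put
$$\delta_k=(c_0\epsilon)^2\,E\|p^k-P(q)\|_2^2/M.$$
By (5) and Cauchy–Schwarz, $\delta_k\le1$. By (2) and (5), $\delta_{k+1}\le(1-2/k)\delta_k+1/k^2$. Induction gives $\delta_k\le4/k$.

(ii) We use the multilevel device of Blanchet and Glynn (2015) and Asi et al. (2021). Let $\bar\ell=\lceil8\log_2(1/\epsilon)\rceil$. For each $\ell\in\{1,\dots,\bar\ell\}$, with probability $2^{-\ell}$, run (2) and output
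$$\tilde p=2^\ell\big(p^{2^\ell}-p^{2^{\ell-1}}\big).$$
With the remaining probability, output $0$.

The expected number of experiments is at most $\bar\ell$. Since $p^1=0$, telescoping gives $E\tilde p=Ep^{2^{\bar\ell}}$, and (i) bounds the bias. Finally, (i) gives
$$E\|\tilde p\|_2^2=\sum_{\ell}2^\ell\,E\|p^{2^\ell}-p^{2^{\ell-1}}\|_2^2\le C\bar\ell N/\epsilon^2.\qquad∎$$

**Proof of Theorem 3.** On $\mathcal Q=[2\epsilon,1-2\epsilon]^N$, define
$$F(q)=\frac{\Psi(q)-\Psi((1-\epsilon)q)}{\epsilon}=\frac1\epsilon\int_{1-\epsilon}^1\frac{R(\tau q)}{\tau}\,d\tau.$$
By the second expression and Lemma 3, $F$ is supermodular and $L$-Lipschitz in $\|\cdot\|_1$, and $|F-R|\le C\epsilon N$. In particular, $\max_{\mathcal Q}F\ge\Pi^\star-C\epsilon N$.

By the first expression, $F$ is continuously differentiable, with
$$\nabla F(q)=\frac{P(q)-(1-\epsilon)P((1-\epsilon)q)}{\epsilon}.$$
Both arguments of $P$ lie in $[\epsilon,1-\epsilon]^N$. Two applications of Lemma 4(ii) thus give a $(\beta,\Gamma)$-oracle with $\beta=C\epsilon^2$ and $\Gamma=C\epsilon^{-4}\log(1/\epsilon)$.

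Run Algorithm 1 for $T=O(\epsilon^{-8}\log^2(1/\epsilon))$ rounds. Each round costs $O(\log(1/\epsilon))$ experiments in expectation. Let $\hat q$ be the query of a uniformly chosen round. By Theorem 1, $ER(\hat q)\ge\Pi^\star-C\epsilon N$.

Finally, run (2) with target $\hat q$, and return $\hat p=p^k$ for $k=\lceil\epsilon^{-4}\rceil$. By Lemma 1(i), $\Pi$ is $C\sqrt N$-Lipschitz in $\|\cdot\|_2$ on $[-\bar P,\bar P]^N$. Since $\Pi(P(\hat q))=R(\hat q)$, Lemma 4(i) gives
$$E|\Pi(\hat p)-R(\hat q)|\le C\epsilon N.\qquad∎$$

## Appendix D. Proofs of Section 5

**Proof of Theorem 4.** Let $\mathrm{cl}$ project each coordinate onto $[\epsilon,1-\epsilon]$, and let $Z$ be a standard normal vector in $\mathbb R^N$. On $[0,1]^N$, define
$$F(q)=E\,R(\mathrm{cl}(q+\epsilon Z)).$$
This function is smooth and supermodular. It satisfies $|\partial_jF|\le L$ and $|F-R|\le2L\epsilon N$.

Write $r_i(q)=q_iP_i(q)$. Then $\partial_jF=\sum_iJ_{ij}$, where Gaussian integration by parts gives
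$$J_{ij}:=\partial_jE\,r_i(\mathrm{cl}(q+\epsilon Z))=\epsilon^{-1}E[r_i(\mathrm{cl}(q+\epsilon Z))Z_j].$$
By Lemma 3(ii), $|J_{ij}|\le|H_{ij}|$ for $j\ne i$. So row $i$ of $J$ has absolute sum at most $\epsilon^2$ outside some set $S_i$ of size $s$.

*Entrywise estimates.* Let $m=\lceil s^2\epsilon^{-6}\log(2N)\rceil$ and $k=\lceil s^2\epsilon^{-8}\rceil$. Draw independent copies $Z^1,\dots,Z^m$ of $Z$, and set $q^t=\mathrm{cl}(q+\epsilon Z^t)$. Let $\hat p^t$ be the $k$th iterate of (2) with target $q^t$. Define
$$\hat J_{ij}=\frac1{m\epsilon}\sum_tq_i^t\hat p_i^tZ_j^t,\qquad\Delta_i=\max_j|\hat J_{ij}-J_{ij}|.$$

If $\hat p^t$ were equal to $P(q^t)$, the summands would be i.i.d. and sub-Gaussian with the correct mean. The usual maximal inequality would then bound $E\Delta_i$ by $C\epsilon^{-1}\sqrt{\log(2N)/m}$. By Cauchy–Schwarz, using $\hat p^t$ adds at most
$$\epsilon^{-1}\Big(\frac1m\sum_t(\hat p_i^t-P_i(q^t))^2\Big)^{1/2}\max_j\Big(\frac1m\sum_t(Z_j^t)^2\Big)^{1/2}.$$
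The last factor has a bounded second moment, because $m\ge\log(2N)$. Lemma 4(i) and Cauchy–Schwarz now give
$$\frac1N\sum_iE\Delta_i\le\frac C\epsilon\Big(\sqrt{\frac{\log(2N)}m}+\frac1{\epsilon\sqrt k}\Big)\le\frac{C\epsilon^2}s.$$

*Truncation.* In row $i$ of $\hat J$, keep the $s$ entries of largest absolute value, with index set $\hat S_i$, and set the others to zero. The error on $\hat S_i$ is at most $s\Delta_i$ in $\|\cdot\|_1$.

The sets $S_i\setminus\hat S_i$ and $\hat S_i\setminus S_i$ have equal size. For $j$ in the first and $j'$ in the second, $|J_{ij}|\le|J_{ij'}|+2\Delta_i$. So the entries of $J$ outside $\hat S_i$ have absolute sum at most $\epsilon^2+2s\Delta_i$. The total error in the row is at most $\epsilon^2+3s\Delta_i$.

Let $\hat g_j$ be the $j$th column sum of the truncated matrix, projected onto $[-L,L]$. Then $E\|\hat g-\nabla F(q)\|_1\le C\epsilon^2N$. This is a coordinatewise $(C\epsilon^2,L^2)$-oracle that costs at most $mk$ experiments.

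Theorem 1 requires $O(\epsilon^{-3}\log(1/\epsilon))$ calls. Take $\hat q=\mathrm{cl}(z^t)$ for a uniformly chosen round $t$, so that $ER(\hat q)\ge\Pi^\star-C\epsilon N$. Implement $\hat q$ as in the proof of Theorem 3. ∎

## Appendix E. Proofs of Section 6

**Proof of Theorem 5.** Let $k=m+3$. For $q\in[0,1]^N$ and $\theta\in\{-1,1\}^N$, write $\bar q=e^Tq/N$ and $z_\theta(q)=\theta^Tq/N$. All $\lambda_i$ equal $1$. A response that is specified on an interval is extended by constants outside it.

*Step 1: A null instance with flat revenue.* All observable agents have the response $\phi=\psi^{-1}$, with values in $[0,1]$, where
$$\psi(v)=v-\tfrac32\ \text{ on }[0,\tfrac12],\qquad\psi(v)=1-1/v\ \text{ on }[\tfrac12,1].$$
Since $\psi'\in[1,4]$, Assumption 3 holds with $\mu=1/4$. Let
$$I_0(x)=1-\frac{1-x}{16}\ \text{ on }[0,\tfrac12],\qquad I_0(x)=1-\frac1{64x}\ \text{ on }[\tfrac12,1].$$
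Its slope lies in $[1/64,1/16]$.

The null instance has a *base group* of $N$ latent agents. Each is tied to every observable agent with weight $1/(4N)$, and responds to the input $x/4$ with $4I_0(x)$. This response is $1$-Lipschitz, and $I_i(q)=I_0(\bar q)$. Direct calculation gives
$$v-v\psi(v)\le1-\tfrac32(\tfrac12-v)_+,\qquad xI_0(x)-x\le-\tfrac1{64}+\tfrac1{32}(\tfrac12-x)_+,$$
with equality for arguments in $[\frac12,1]$. By convexity of $(\frac12-\cdot)_+$, the revenue function of this instance satisfies
$$R^0(q)\le\tfrac{63}{64}N,\quad\text{with equality on }[\tfrac12,1]^N. \tag{6}$$

*Step 2: Hiding a partition.* Fix $\theta$. Put $g=1/(16(k+1))$ and $\eta=1/(k4^{k+1})$. For $a=0,\dots,k$, put
$$\alpha_a=2a/k-1,\qquad w_a=(-1)^{k-a}\binom ka.$$
Let $\omega=\frac{g^2}2\sum_a\alpha_a^2$ and $\kappa=\frac{g^2}2(k+1)+\omega$, so that $\kappa<1/64$. Modify the null instance in three ways.

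- For each $a$, add $N$ latent agents, each tied to observable agent $i$ with weight $g(1+\alpha_a\theta_i)/N$. Their input is $gt$, where $t=\bar q+\alpha_az_\theta(q)\in[0,2]$. Their response is $g(t/2+\eta w_at^{k-1})$, whose slope in the input lies in $[1/4,3/4]$.
- Tie observable agents $i$ and $j$ with weight $\omega(1-\theta_i\theta_j)/N$.
- Change the response of the base group to $4(I_0(x)-\kappa x)$. It remains nonnegative, nondecreasing, and $1$-Lipschitz.

The network is undirected and its row sums are at most $1/2$. Assumption 1 therefore holds with the stated constants.

Write $z=z_\theta(q)$. The new groups exert on agent $i$ the influence
$$g^2\sum_a(1+\alpha_a\theta_i)\Big(\frac{\bar q+\alpha_az}2+\eta w_a(\bar q+\alpha_az)^{k-1}\Big).$$
Since $\sum_a\alpha_a=0$, the linear terms contribute $\frac{g^2}2(k+1)\bar q+\omega\theta_iz$. The direct ties add $\omega(\bar q-\theta_iz)$. The total is $\kappa\bar q$, which the change to the base group cancels.

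For a polynomial $f$ of degree at most $k$, the finite difference $\sum_aw_af(\alpha_a)$ equals $k!(2/k)^k$ times the coefficient of $\alpha^k$. Apply this to $f(\alpha)=(1+\alpha\theta_i)(\bar q+\alpha z)^{k-1}$. With $\delta=g^2\eta\,k!(2/k)^k\in(0,1)$, we obtain
$$I_i^\theta(q)=I_0(\bar q)+\delta\theta_iz_\theta(q)^{k-1},\qquad R^\theta(q)=R^0(q)+N\delta z_\theta(q)^k. \tag{7}$$

*Step 3: The partition cannot be detected.* The demand $D^\theta(p)$ is the fixed point of $q\mapsto\phi(I^\theta(q)-p)$. This map is a sup-norm contraction of $[0,1]^N$ with modulus at most $1/2$. Evaluating it at the null demand $D^0(p)$ and using (7) gives
$$\|D^\theta(p)-D^0(p)\|_\infty\le2\delta\,|z_\theta(D^0(p))|^{k-1}. \tag{8}$$

Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the policy's transcript, including its output $\hat p$. Let $n$ be its number of experiments. The chain rule for relative entropy gives
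$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\tfrac12E_0\sum_{t\le n}\|D^\theta(p^t)-D^0(p^t)\|_2^2\le2N\,E_0\sum_{t\le n}z_\theta(D^0(p^t))^{2k-2}.$$

Now draw $\theta$ uniformly. For each fixed $q\in[0,1]^N$, Khintchine's inequality bounds the average of $z_\theta(q)^{2k-2}$ by $C_kN^{1-k}$. The law $\mathbb P_0$ does not depend on $\theta$, and $E_0n\le N^m$. So the average relative entropy is at most $2C_kN^{m+2-k}=2C_k/N$. By Pinsker's inequality, the average total variation distance between $\mathbb P_0$ and $\mathbb P_\theta$ tends to zero.

*Step 4: The revenue gap.* Under $\mathbb P_0$, the quantity $|z_\theta(D^0(\hat p))|$ has mean at most $N^{-1/2}$, averaged over $\theta$. It is bounded by $1$, so by Step 3 its average mean under $\mathbb P_\theta$ is $o(1)$.

By (8), $|z_\theta(D^\theta(\hat p))|\le3|z_\theta(D^0(\hat p))|$. Lemma 3(i), (6), and (7) then bound the policy's average revenue by $\frac{63}{64}N+o(N)$.

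On the other hand, the quantities $q_i=(3+\theta_i)/4$ lie in $[\frac12,1]^N$ and have $z_\theta(q)=\frac14+\frac34e^T\theta/N$. By (6) and (7), the average of $\Pi^\star$ is at least
$$\tfrac{63}{64}N+\big(\delta4^{-k}-o(1)\big)N.$$
The theorem follows with $\epsilon_m=\delta4^{-k}/2$. ∎
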